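# The Sharp Remainder in Exact Reproduction of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu (2026) show that any stopping policy for one source experiment can be reproduced exactly from another source, at Kullback–Leibler (KL) conversion rates and with a remainder of order $\sqrt n$ in the expected sample size $n$. We determine how far this remainder can be improved for every pair of sources with finitely many states and bounded log-likelihood ratios. In each state, the best uniform remainder has order $\sqrt n$, has order $\sqrt{\log n}$, or is bounded. A variance test and a skewness test decide the case, and one reproducing policy attains the bounds in all states at once. The middle case occurs for two coins with rational biases. It requires endogenous stopping: for the same sources, every fixed sample can be reproduced with a bounded remainder. The lower bound comes from a policy that stops on a Cantor set of dates.

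## 1 Introduction

How many observations of one experiment does it take to replace a sequential study of another? Li and Liu (2026), henceforth LL, answer this question to first order. Given a policy that samples $G$ until a stopping time $T$, they construct a policy that samples $F$ until a stopping time $N$, generates exactly the same experiment, and satisfies

$$
\mathbb E_iN\le\rho_i\,\mathbb E_iT+A\sqrt{\mathbb E_iT},\qquad \rho_i=\max_{j\ne i}\frac{I_{ij}(G)}{I_{ij}(F)}, \tag{1}
$$

in every state $i$. Here $I_{ij}$ is a directed KL divergence, and $A$ depends only on the two sources. Their ranking of experiments and their formula for information costs both rest on (1).

The rate $\rho_i$ cannot be improved, so what is left to determine is the remainder. An alternative $j$ that attains the maximum in (1) is called a *bottleneck*. LL show that the remainder is bounded if every state has a unique bottleneck, and they give an example with two bottlenecks in which the square root is needed. These results leave open which pairs need the square root, and whether any other rate can occur.

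Our main result, Theorem 1, settles both questions for sources with bounded log-likelihood ratios. We split the evidence against the bottlenecks into *progress*, which grows linearly, and *imbalance*, which has mean zero. There are three cases.

1. If the variance of imbalance per unit of progress differs between the sources, the remainder has order $\sqrt n$. It does not matter which source has the larger variance.
2. If the variances agree but an adjusted third moment differs, the remainder has order $\sqrt{\log n}$.
3. If both agree, the remainder is bounded, however many bottlenecks there are.

The second case is our main contribution. It cannot be detected with fixed samples, for which Proposition 1 gives a bounded remainder. A stopping policy, however, can expose a difference in skewness at about $\log n$ scales along a single history. We construct a policy that does so. At each scale, it reads one digit of the current imbalance and uses that digit to decide whether to wait. Every reproduction of this policy needs at least a constant times $\sqrt{\log n}$ extra observations. An entropy argument shows that no policy forces a larger order.

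The same cases govern the budget at which the ranking of LL takes effect. If a KL tie is broken by diluting the weaker source at rate $\varepsilon$, the required budget has order $\varepsilon^{-2}$, order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$, or order at most $\varepsilon^{-1}$ (Corollary 1).

### 1.1 Related literature

The closest work is LL, whose Theorem 2 and Online Appendix OA.1 contain the results described above. We use their model and their compactness lemma. The upper bound in our first case is theirs. Our other upper bounds come from a duality argument and do not use their construction.

Second-order terms are classical in sequential testing. Dragalin, Tartakovsky, and Veeravalli (2000) obtain bounded or square-root corrections according to whether the nearest alternative is unique, and Keener (1984) obtains a Gaussian correction in sequential design. Peng and Cheng (2026) find logarithmic and many power-law excesses when the learner chooses from a menu of experiments. They also show that deleting an experiment costs $O(1)$ observations if a mixture of the others matches its moments through degree four. Their learner must reach a prescribed level of evidence. Ours has a single source and must reproduce the whole distribution generated by an arbitrary stopping policy.

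Our proofs reduce reproduction to an approximate Skorokhod embedding problem. The use of superharmonic test functions in such problems goes back to Rost (1971); see Obłój (2004). The logarithmic couplings of Komlós, Major, and Tusnády (1975) do not apply directly, because they need not preserve stopping times. Pechersky and Peres (2026) obtain sharp Wasserstein bounds between stopped simple random walk and stopped Brownian motion for one stopping rule, the exit from a ball.

The idea that $m$ scales may produce a gradient of size only $\sqrt m$ is borrowed from potential theory. It underlies the law of the iterated logarithm of Makarov (1985) and the estimates of Mateu, Tolsa, and Verdera (2003) for the analytic capacity of Cantor sets. Mateu, Prat, and Tolsa (2020) and Hernández (2025) study parabolic analogues. Our entropy estimate is a form of de Bruijn's identity (Stam, 1959).

Section 2 gives an example and Section 3 sets up the model. Section 4 states the results, Section 5 explains the proofs, and Section 6 concludes. Complete proofs are in the appendices.

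## 2 A Motivating Example

There are three states and two coins, with the following probabilities of heads.

| | State 0 | State 1 | State 2 |
|---|---|---|---|
| Coin $F$ | $1/3$ | $1/7$ | $4/7$ |
| Coin $G$ | $1/3$ | $4/7$ | $1/7$ |

In state 0, a toss of either coin supplies $I=\frac13\log\frac{343}{243}$ units of expected evidence against each alternative. Thus $\rho_0=1$, and both alternatives are bottlenecks.

Let $x_1$ and $x_2$ be the log-likelihood ratios of one toss for state 0 against states 1 and 2. Measure progress by $s=(x_1+x_2)/(2I)$ and imbalance by $y=(x_1-x_2)/\log2$. Under $F$, the imbalance is $2$ after heads and $-1$ after tails. Under $G$, progress is the same and the imbalance changes sign. The variances therefore agree. The adjusted third moment is

$$
\mathbb E_0y^3-3\,\mathbb E_0[y^2]\,\mathbb E_0[sy]=2-\frac{2\log(9/8)}{I}
$$

under $F$, and the negative of this number under $G$. It is nonzero because $(9/8)^3\ne343/243$.

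The other states have unique bottlenecks. In state 1, the two KL ratios are $5/4$ and $\log(2^53^{10}/7^7)/\log(3^{13}/7^7)$, which differ by unique factorization. In state 2, they are the reciprocals of these numbers.

Our results give the following numbers of extra tosses of $F$ in state 0.

| Target generated from $G$ | Bound from (1) | This paper |
|---|---|---|
| Exactly $n$ tosses | $O(\sqrt n)$ | $O(1)$ |
| Worst policy with at most $n$ tosses | $O(\sqrt n)$ | $\Theta(\sqrt{\log n})$ |

## 3 Model

### 3.1 Environment

The state space $\Theta$ is finite and has at least two elements. An experiment $E=(E_i)_{i\in\Theta}$ is a family of distributions on a standard Borel space. Both sources, $F$ and $G$, satisfy the following condition throughout.

**Assumption 1.** For $i\ne j$, the distributions $E_i$ and $E_j$ are distinct and equivalent, and $\log(dE_i/dE_j)$ is bounded.

This covers sources with finitely many signals and distinct full-support distributions. It is stronger than the second-moment condition of LL.

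Observations are i.i.d. given the state. A *policy* $(T,Z)$ consists of a stopping time $T$, with finite mean in every state, and a signal $Z$ issued at that time. Both may use independent randomization. A policy $(N,Y)$ for $F$ *reproduces* a policy $(T,Z)$ for $G$ if $Y$ and $Z$ have the same distribution in every state. The *record* of a policy is the list of its observations up to stopping.

Write $I_{ij}(E)=\int\log(dE_i/dE_j)\,dE_i$. Define $\rho_i$ as in (1), and let $J_i$ be the set of bottlenecks in state $i$.

### 3.2 Progress and imbalance

Fix a state $i$. Let $S^E(t)=(S^E_{ij}(t))_{j\ne i}$ be the vector of log-likelihood ratios for $i$ against each $j$ after $t$ observations of $E$. Choose $j_0\in J_i$. For an evidence vector $x$, define $z(x)=(s,y)$ by

$$
s=\frac{x_{j_0}}{I_{ij_0}(F)},\qquad y_j=\frac{x_j}{I_{ij}(F)}-s\quad(j\in J_i\setminus\{j_0\}).
$$

Then $X^E_t=(s^E_t,y^E_t):=z(S^E(t))$ is a random walk in state $i$. Its imbalance $y^E_t$ has mean zero. Its progress $s^E_t$ has drift $\bar s_E$, where $\bar s_F=1$ and $\bar s_G=\rho_i$. Define the *variance form* and the *skewness form* by

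$$
V_E(\xi)=\frac{\mathbb E_i(\xi\cdot y_1^E)^2}{\bar s_E},\qquad
\Gamma_E(\xi)=\frac{\mathbb E_i(\xi\cdot y^E_1)^3-3V_E(\xi)\,\mathbb E_i[s^E_1\,\xi\cdot y^E_1]}{\bar s_E}.
$$

**Definition 1.** The *type* of state $i$ and its *remainder function* $\omega_i$ are as follows.

| Type | Condition | $\omega_i(t)$ |
|---|---|---|
| 1 | $V_F\ne V_G$ | $\sqrt{1+t}$ |
| 2 | $V_F=V_G$ and $\Gamma_F\ne\Gamma_G$ | $\sqrt{\log(e+t)}$ |
| 3 | $V_F=V_G$ and $\Gamma_F=\Gamma_G$ | $1$ |

If $V_F=V_G$, adding a linear function of $y$ to $s$ changes $\Gamma_F$ and $\Gamma_G$ by the same amount. Hence the type does not depend on $j_0$, and the coordinates of Section 2 give the same type. A state with a unique bottleneck has no imbalance and is of type 3.

## 4 The Sharp Remainder

### 4.1 The remainder theorem

**Theorem 1 (Sharp remainder).** *Let $F$ and $G$ satisfy Assumption 1. There are constants $A<\infty$ and $a>0$, depending only on $F$ and $G$, with the following properties.*

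*(a) Every policy $(T,Z)$ for $G$ is reproduced by a policy $(N,Y)$ for $F$ such that*

$$
\mathbb E_iN\le\rho_i\,\mathbb E_iT+A\,\omega_i(\mathbb E_iT)\qquad\text{for every state }i.
$$

*(b) Let $i$ be a state of type 1 or 2. For every sufficiently large $n$, there is a policy for $G$ with $T\le n$ and $\mathbb E_iT\ge an$ such that every policy for $F$ that reproduces it satisfies*

$$
\mathbb E_iN\ge\rho_i\,\mathbb E_iT+a\,\omega_i(n).
$$

The types have a geometric meaning. Consider the Hellinger transform $\int\prod_k(dE_k)^{\alpha_k}$, where $k$ ranges over $i$ and its bottlenecks and the exponents sum to one. Near the vertex $\alpha_i=1$, the set where this transform equals one is a smooth hypersurface. The hypersurfaces of $F$ and $G$ are tangent at the vertex. Types 1, 2, and 3 correspond to contact of order exactly one, exactly two, and at least three; see (C.2).

In the example of LL, the evidence against two alternatives is more correlated under $G$ than under $F$. Their state 0 is of type 1, and it remains so when the sources are exchanged. A square-root remainder is therefore needed in both directions.

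### 4.2 Fixed versus sequential sampling

**Proposition 1 (Fixed samples).** *Under Assumption 1, there is $A<\infty$ such that, for every $n$, some policy for $F$ generates $G^{\otimes n}$ and satisfies $\mathbb E_iN\le\rho_in+A$ in every state of type 2 or 3.*

The unbounded remainder in a state of type 2 is thus caused by endogenous stopping. Proposition 1 also sharpens the cost formula in Theorem 3(a) of LL. If no state is of type 1, the cost of producing $n$ copies of $G$ from $F$ is $n$ times the large-scale unit cost, plus $O(1)$.

### 4.3 Budget thresholds

Let $\bar n(F,G)$ be the infimum of the thresholds beyond which $F$ is at least as valuable as $G$ in every finite decision problem, under a common budget on the expected sample size. By Proposition 2 of LL, whose proof preserves the threshold, this is also the threshold beyond which, under every prior, each policy for $G$ within the budget can be reproduced from $F$ within the budget.

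Let $G^{1-\varepsilon}$ deliver an observation of $G$ with probability $1-\varepsilon$ and a blank otherwise.

**Corollary 1 (Budget thresholds).** *Let Assumption 1 hold, and suppose that $\max_i\rho_i=1$. As $\varepsilon\downarrow0$, the threshold $\bar n(F,G^{1-\varepsilon})$ is*

$$
\Theta(\varepsilon^{-2}),\qquad\Theta\bigl(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\bigr),\qquad\text{or}\qquad O(\varepsilon^{-1}),
$$

*according as the smallest type among the states with $\rho_i=1$ is 1, 2, or 3.*

The example of LL realizes the first case. The next example realizes the other two.

**Example 1.** Let $\Theta=\{0,1,2\}$. A *test for $j\in\{1,2\}$* is an experiment with the same distribution in the two states other than $j$. It is described by the law in state 0 of its log-likelihood ratio $\ell$ against $j$, subject to $\mathbb E_0e^{-\ell}=1$. Let $F$ be the product of a test for 1 and a test for 2.

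The functions $1,\ell,\ell^2,\ell^3,e^{-\ell},\ell e^{-\ell}$ are linearly independent. On a suitable finite support, we can therefore perturb the test for 1 so that $\mathbb E_0\ell$ and $\mathbb E_0\ell^2$ stay fixed and $I_{10}=-\mathbb E_0[\ell e^{-\ell}]$ falls. Let $G$ be the resulting product. Then $\rho_1<1=\rho_0=\rho_2$. States 0 and 2 each have two bottlenecks and matching variance forms. If the perturbation changes $\mathbb E_0\ell^3$, state 0 is of type 2. Otherwise, both states are of type 3.

## 5 How the Bounds Work

This section is an informal guide to the appendices.

**Step 1: Replace experiments by random walks.** Call a function $h$ *admissible* in state $i$ if it is 1-Lipschitz and $\mathbb E_ih(z+X^F_1)\le h(z)$ for all $z$. No policy for $F$ can raise the expectation of such a function. The amount by which a policy for $G$ can raise it is

$$
\gamma_i(T):=\limsup_{k\to\infty}\ \sup_{h\text{ admissible}}\bigl\{\mathbb E_ih(X^G_{T\wedge k})-h(0)\bigr\}.
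$$

**Proposition 2 (Reduction to random walks).** *Under Assumption 1, there is $A<\infty$ such that every policy $(T,Z)$ for $G$ is reproduced by a policy for $F$ with $\mathbb E_iN\le\rho_i\mathbb E_iT+A(1+\gamma_i(T))$ in every state $i$.*

The proof turns the value function of a decision problem into an admissible function. Lemma D.1 provides a converse for policies that report their records.

**Step 2: Bound the gain.** Treat progress as time. If the variance forms agree, both walks follow the same heat equation to leading order. The gain per observation is then a third derivative of $h$ in the imbalance. After an integration by parts, its total is at most the geometric mean of two quantities. One is the accumulated Fisher information of the density of the stopped walk, which is $O(\log n)$. The other is the quadratic variation of $\nabla h$ along the walk, which is controlled because $\nabla h$ is bounded. If the skewness forms also agree, the third derivative drops out.

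**Step 3: Read one digit at each scale.** Take geometric scales $r_m>\dots>r_1$, with $m$ of order $\log n$. At scale $r_k$, the policy waits for a time proportional to $r_k^2$, unless the imbalance lies in the middle third of an interval of length $r_k$. It then moves to the next scale. The actual rule is a hitting time, so a path that drifts out of its middle third is caught at a later date. We attach a bump to the test function at each scale. Each skipped wait contributes a constant gain, and a positive fraction of the waits are skipped. The total gain has order $m$.

**Step 4: Control the gradient.** The $m$ bumps could add up to a gradient of order $m$. Along the path, however, the gradient is a martingale with variance $O(m)$. We can therefore omit bumps wherever the gradient already exceeds $C\sqrt m$, at little loss. Dividing by the Lipschitz constant leaves a gain of order $\sqrt m$.

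## 6 Concluding Remarks

For bounded log-likelihood ratios, three moments of the evidence against the bottlenecks determine the growth rate of the remainder in exact reproduction. Higher moments affect only the constants.

We have not identified these constants. In a state of type 3, we do not decide whether the bounded remainder can be taken to be zero. Our proofs also use boundedness, and other rates may be possible under the second-moment assumption of LL.

# Appendix

## A Preliminaries

Constants $c,C>0$ may change from line to line and depend only on $F$ and $G$ unless stated otherwise. When the state $i$ is fixed, we drop it from $\mathbb E_i$, $\mathbb P_i$, $\rho_i$, and $\gamma_i$. Other auxiliary notation is local to each appendix.

Besides textbook results, we use three facts.

* **(F1)** The log-likelihood ratio of the record and randomization of a policy is $S^E_{ij}(T)$, and Wald's first and second identities hold (LL, Lemma A.1).
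* **(F2)** Suppose that policies $(N_k,Y_k)$ for $F$ have signals in $[0,1]$ and that, in every state $i$, the law of $Y_k$ converges weakly to $H_i$ and $\mathbb E_iN_k\to t_i<\infty$. Then some policy for $F$ generates $(H_i)$ with $\mathbb E_iN\le t_i$ for all $i$ (LL, Lemma C.1).
* **(F3)** A sum of $n$ bounded i.i.d. random vectors is at bounded $W_1$ distance, uniformly in $n$, from the Gaussian vector with the same mean and covariance. This follows from the $O(n^{-1/2})$ bound in $W_2$ for normalized sums with finite fourth moments (Bonis, 2020).

Fix a state, and define $\mathcal A_E\phi(z):=(\mathbb E\phi(z+X^E_1)-\phi(z))/\bar s_E$. For Lipschitz $\phi$ and an integrable stopping time $N$,

$$
\mathbb E\phi(X^E_N)-\phi(0)=\bar s_E\,\mathbb E\sum_{t<N}\mathcal A_E\phi(X^E_t). \tag{A.1}
$$

Suppose that $V_F=V_G$. Both imbalance walks then stay in the range of the matrix of this form. We restrict to that range and choose coordinates $y\in\mathbb R^d$, $d\ge0$, in which $V_F(\xi)=V_G(\xi)=|\xi|^2$. This changes Lipschitz constants by a bounded factor.

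The symbols $\nabla$ and $\Delta$ act on $y$ only. Put $\mathcal L:=\partial_s+\frac12\Delta$ and $\beta_E:=\mathbb E[s^E_1y^E_1]/\bar s_E$. Give the derivative $\partial_s^k\partial_y^\alpha$ the *weight* $2k+|\alpha|$. Taylor's formula gives

$$
\mathcal A_E\phi=\mathcal L\phi+\beta_E\cdot\nabla\mathcal L\phi+\tfrac16\Gamma_E(\nabla)\phi+R, \tag{A.2}
$$

where $|R(z)|$ is at most $C$ times the largest derivative of $\phi$ of weight between 4 and 8 within one step of $z$.

## B Proof of Proposition 2

### B.1 A bound on value functions

Fix a finite action set and payoffs $u$. For $q\in(0,\infty)^\Theta$, let

$$
W(q):=\sup\sum_kq_k\,\mathbb E_k[u(Y,k)-N],
$$

where the supremum is over policies $(N,Y)$ for $F$ whose signals are actions. The function $W$ is convex and homogeneous of degree one, and $|W(q)|\le\|u\|_\infty|q|_1$. Let $\varphi(q)$ be its subgradient of least norm. Then $\varphi$ is homogeneous of degree zero, $W(q)=q\cdot\varphi(q)$, and $W(q')\ge q'\cdot\varphi(q)$.

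**Lemma B.1.** *Let $\mu$ be a full-support prior, $T$ a bounded stopping time for $G$, and $p_T$ the posterior at $T$. For every state $i$,*

$$
\mathbb E_i\varphi_i(p_T)-\varphi_i(\mu)\le\rho_i\mathbb E_iT+C\gamma_i(T)+C/\mu_i,
$$

*where $C$ does not depend on $\mu$, $u$, or $T$.*

*Proof.* **Step 1: Local variation of $\varphi$.** We claim that

$$
|\varphi_k(q')-\varphi_k(q)|\le C|q|_1/q_k\quad\text{if }e^{-1}\le q'_l/q_l\le e\text{ for all }l. \tag{B.1}
$$

Choose an integer $m$ and a rule that guesses the state from $m$ observations of $F$. Let $P^l$ be the vector of statewise probabilities of guessing $l$. For large $m$, the rule can be made so accurate that every $v\in[1/9,9]^\Theta$ equals $\sum_lc_lP^l$ with $0<c_l\le10$.

The function $B(q''):=W(q'')-q''\cdot\varphi(q)$ is nonnegative and sublinear. Any policy can be started after the guess, so $\sum_lB(qP^l)\le m|q|_1$, where products of vectors are coordinatewise. Hence $B(qv)\le10m|q|_1$ for all $v\in[1/9,9]^\Theta$. The vector $\varphi(q')-\varphi(q)$ is a subgradient of $B$ at $q'$. Evaluating $B$ at $q'\pm\frac12q'_ke_k$ proves (B.1).

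**Step 2: Estimates in a cone.** Fix $i$. For an evidence vector $x$, let $q_i(x)=1$ and $q_j(x)=\mu_je^{-x_j}$ for $j\ne i$. Write $\varphi(x)$ for $\varphi(q(x))$, and let $|x|$ be the maximum norm. Adding state-dependent constants to $u$ does not affect the lemma, so assume $\varphi(0)=0$. Then $f(x):=W(q(x))$ is nonnegative. Since one can take an observation and then continue with any policy,

$$
\mathbb Ef(x+S^F(1))\le f(x)+|q(x)|_1. \tag{B.2}
$$

Applying (B.1) along the segment $x^t=x+t(x'-x)$ gives

$$
|\varphi_k(x')-\varphi_k(x)|\le C(1+|x'-x|)\int_0^1\frac{|q(x^t)|_1}{q_k(x^t)}\,dt. \tag{B.3}
$$

On the nonnegative orthant, $|q|_1\le2$, so $|\varphi_i(x')-\varphi_i(x)|\le C(1+|x'-x|)$ there. For arbitrary $x$, the vector $q(x+|x|\mathbf 1)$ is proportional to one obtained by raising the $i$th coordinate of $q(x)$. Monotonicity of subgradients therefore gives

$$
\varphi_i(x)\le\varphi_i(x+|x|\mathbf 1)\le C(1+|x|)\quad\text{for all }x. \tag{B.4}
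$$

For a small $\delta>0$, fixed below, let $\mathcal C:=\{x:\min_jx_j\ge\delta|x|\}$. If $x\in\mathcal C$ and $j\ne i$, then (B.3) yields

$$
q_j(x)|\varphi_j(x)|\le C(1+|x|)\int_0^1e^{-(1-t)x_j}dt\le C.
$$

Consequently, $f(x)\le C(1+|x|)$ on $\mathcal C$. Also, $f(x')\ge q(x')\cdot\varphi(x)\ge\varphi_i(x)-C$ whenever $x\in\mathcal C$ and $x'\ge x$. The cone is closed under coordinatewise minima. Comparing both $x$ and $x'$ with $x\wedge x'$, we obtain a constant $C_0$ with

$$
\varphi_i(x)\le f(x')+C_0\bigl(1+|(x-x')^+|\bigr)\qquad(x,x'\in\mathcal C). \tag{B.5}
$$

**Step 3: Removing the other alternatives.** For each alternative $j\notin J_i$, choose $\alpha_j$ with $I_{ij}(G)/\rho<\alpha_j<I_{ij}(F)$. For $z=(s,y)$, let $\hat x(z)$ be the evidence vector whose bottleneck coordinates are determined by $z$ and whose other coordinates are $\alpha_js$.

Write $I^E=(I_{ij}(E))_{j\ne i}$. Call $x$ *$E$-typical at $t$* if $|x-tI^E|\le\delta t$. Choose $\delta$ so small that:

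* typical vectors lie in $\mathcal C$ and satisfy $\min_jx_j\ge\delta t$;
* $F$-typical vectors satisfy $x\ge\hat x(z(x))$;
* $G$-typical vectors satisfy $x\le\hat x(z(x))$.

Define

$$
g(z):=\inf_{x'\in\mathcal C}\bigl\{f(x')+C_0|(\hat x(z)-x')^+|\bigr\},\qquad h(z):=\sup_N\mathbb E[g(z+X^F_N)-N],
$$

where $N$ ranges over bounded stopping times. Both functions are nonnegative and $C$-Lipschitz. Both are bounded, by a constant that may depend on $u$, because $f$ is bounded on $\mathcal C$ and $x'$ can be a large multiple of $\mathbf 1$. We have $h\ge g$ and $\mathcal A_Fh\le1$. By the choice of $\delta$ and (B.5),

$$
g(z(x))\le f(x)\ \text{ for $F$-typical }x,\qquad\varphi_i(x)\le g(z(x))+C_0\ \text{ for $G$-typical }x. \tag{B.6}
$$

We claim that $h(0)\le C$. Let $x_t=t_0I^F+S^F(t)$, and let $\sigma$ be the first $t$ such that $x_t$ is not $F$-typical at $t_0+t$. Hoeffding's inequality gives $\mathbb P(\sigma=t)\le Ce^{-c(t_0+t)}$. Fix the constant $t_0$ so that $\mathbb P(\sigma<\infty)\le1/2$.

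Before $\sigma$, we have $|q(x_t)|_1\le1+e^{-\delta t}$. Thus (B.2) gives $\mathbb E[f(x_{N\wedge\sigma})-N\wedge\sigma]\le f(x_0)+C\le C$ for bounded $N$. Using (B.6) on $\{N<\sigma\}$, the definition of $h$ on $\{\sigma\le N\}$, and $f,h\ge0$, we find

$$
\mathbb E[g(z(x_N))-N]\le C+\mathbb E[h(z(x_\sigma));\sigma<\infty]\le C+\tfrac12h(z(x_0)).
$$

The last step uses $|x_\sigma-x_0|\le C\sigma$. Taking the supremum over $N$ bounds $h(z(x_0))$, and hence $h(0)$, by a constant.

**Step 4: Sampling from $G$.** Put $\ell=\log(1/\mu_i)$. The posterior after $t$ observations of $G$ is proportional to $q(S^G(t)-\ell\mathbf 1)$. For $t\ge2\ell/\delta$, the vector $S^G(t)-\ell\mathbf 1$ fails to be $G$-typical at $t$ with probability at most $Ce^{-ct}$. Use (B.6) when it is typical and (B.4) otherwise, and sum the errors over $t$. This gives

$$
\mathbb E\varphi_i(p_T)\le\mathbb Eh(X^G_T)+C(1+\ell)^2.
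$$

The function $h(s,y)-s$ is a bounded multiple of an admissible function, and $\mathbb Es^G_T=\rho\mathbb ET$. Therefore $\mathbb Eh(X^G_T)\le C+\rho\mathbb ET+C\gamma(T)$. Finally, (B.3) gives

$$
|\varphi_i(\mu)|=|\varphi_i(-\ell\mathbf 1)|\le C(1+\ell)\int_0^1e^{t\ell}dt\le C/\mu_i.
$$

Since $(1+\ell)^2\le C/\mu_i$, the lemma follows. ∎

### B.2 Separation

Suppose first that $T$ is bounded and $Z$ takes finitely many values, with laws $H=(H_i)$. Put $b_i=\rho_i\mathbb E_iT+A(1+\gamma_i(T))$. Let $\mathcal K$ be the set of pairs $(H',b')$ such that some policy for $F$, with the same finite signal set, generates $H'$ and has $\mathbb E_iN\le b_i'$ for all $i$. This set is convex by randomization and closed by (F2).

If $(H,b)\notin\mathcal K$, there are coefficients $c_i(\cdot)$ and $\mu_i$ such that

$$
\sum_i\Bigl(\int c_i\,dH_i-\mu_ib_i\Bigr)>\sup_{(H',b')\in\mathcal K}\sum_i\Bigl(\int c_i\,dH'_i-\mu_ib'_i\Bigr).
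$$

Each $\mu_i$ is nonnegative, since $b'_i$ can be raised freely. Raising the $\mu_i$ slightly preserves the inequality, so after scaling we may take $\mu$ to be a full-support prior. With payoffs $u(\cdot,i)=c_i(\cdot)/\mu_i$, the right side is $W(\mu)=\sum_i\mu_i\varphi_i(\mu)$.

The payoff from acting at the posterior $p_T$ is at most $W(p_T)=p_T\cdot\varphi(p_T)$. Hence the left side is at most $\sum_i\mu_i(\mathbb E_i\varphi_i(p_T)-b_i)$. For large $A$, this contradicts Lemma B.1. Thus $(H,b)\in\mathcal K$.

For a general policy, identify the signal space with $[0,1]$. Stop at $T\wedge k$, and report $Z$ rounded to a multiple of $1/k$ if $T\le k$ and zero otherwise. Apply the preceding case and let $k\to\infty$. The numbers $\gamma_i(T)$ are finite by (C.1) below, so (F2) applies along a subsequence. ∎

## C Proof of Theorem 1(a)

By Proposition 2, it suffices to show that

$$
\mathcal G:=\mathbb Eh(X^G_T)-h(0)\le C\omega_i(\mathbb ET)
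$$

for each state $i$, each admissible $h$, and each bounded $T$.

### C.1 The square-root bound and truncation

Take $N=\lceil\rho T\rceil$ observations from an independent sequence drawn from $F$. Then $\mathbb Eh(X^F_N)\le h(0)$, and Wald's second identity gives

$$
\mathcal G\le\mathbb E|X^G_T-X^F_N|\le C\sqrt{1+\mathbb ET}. \tag{C.1}
$$

This settles type 1. From now on $V_F=V_G$, and we use the coordinates of Appendix A.

Let $n=\lceil(2+\mathbb ET)^2\rceil$. Applying (C.1) conditionally at date $n$ shows that

$$
\mathbb E[h(X^G_T)-h(X^G_{T\wedge n})]\le C+C\sqrt{\mathbb P(T>n)\,\mathbb ET}\le C.
$$

We may therefore assume that $T\le n$. We must prove that $\mathcal G\le C\sqrt{\log n}$ for type 2 and that $\mathcal G\le C$ for type 3.

### C.2 Smoothing

The symbol of $\mathcal A_E$ is the entire function $(\mathbb Ee^{\theta s^E_1+\xi\cdot y^E_1}-1)/\bar s_E$. It vanishes at the origin, where its derivative in $\theta$ is one. Near the origin it therefore factors as

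$$
Q_E(\theta,\xi)\bigl(\theta+\lambda_E(\xi)\bigr),\qquad\lambda_E(\xi)=\tfrac12V_E(\xi)+\tfrac16\Gamma_E(\xi)+O(|\xi|^4), \tag{C.2}
$$

where $Q_E$ and $\lambda_E$ are analytic and $Q_E(0)=1$. The expansion follows by solving for the zero $\theta=-\lambda_E(\xi)$.

Put $p=2d+4$, and let $r\ge r_*$ for a large constant $r_*$. Suppose that $M$ is analytic near the origin and vanishes there to order $l\ge0$. On functions with Fourier support in the ball of radius $2/r$, the operator $M(\partial)$ is convolution with a kernel $K$ satisfying

$$
\int|K(z)|(1+|z|/r)^p\,dz\le Cr^{-l}. \tag{C.3}
$$

Indeed, take $\hat K(\zeta)=M(\mathrm i\zeta)\vartheta(r\zeta)$, where $\vartheta$ is a fixed smooth cutoff equal to one on the ball of radius 3. The functions $r^lM(\mathrm i\zeta/r)\vartheta(\zeta)$ are bounded in $C_c^\infty$, which gives (C.3). Only finitely many functions $M$ are used below.

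Let $\chi$ be an even probability density on $\mathbb R^{1+d}$, with Fourier support in the unit ball and with $\chi(z)\asymp(1+|z|)^{-p}$. To obtain one, convolve $(1+|z|)^{-p}$ with a nonzero, nonnegative, even Schwartz function with that Fourier support, and normalize. Put $\chi_r(z)=r^{-1-d}\chi(z/r)$. Then

$$
\chi_r(z+z')\le C(1+|z'|/r)^p\chi_r(z),\qquad|M(\partial)\chi_r|\le Cr^{-l}\chi_r. \tag{C.4}
$$

The second bound follows from the first and (C.3). Both bounds pass to convolutions of $\chi_r$ with nonnegative measures.

Let $\nu$ be the law of $X^G_T$, and let $g=\rho\sum_t\mathbb P(T>t,X^G_t\in\cdot)$. Define

$$
w=\chi_r*g,\qquad v=(Q_F(\partial)\chi_r)*h,\qquad f=\chi_r*(-\mathcal A_Fh),\qquad b=(Q_G(-\partial)^{-1}\chi_r)*(\nu-\delta_0).
$$

Then $w,f\ge0$, and (C.4) gives $|\nabla v|\le C$, $|\nabla f|\le Cf/r$, $|\nabla w|\le Cw$, and $\|b\|_1\le C$. By (A.1) and (C.2),

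$$
(-\partial_s+\lambda_G(-\nabla))w=b,\qquad(\partial_s+\lambda_F(\nabla))v=-f. \tag{C.5}
$$

Since $g$ has compact support, $w$ and its derivatives are $O(|z|^{-p})$. This justifies the integrations by parts below.

The integral $\int vb$ equals $\int(K*h)\,d(\nu-\delta_0)$ for a kernel $K$ with integral one and $|K|\le C\chi_r*\chi_r$. Hence it differs from $\mathcal G$ by at most $Cr$. Writing $\Pi:=\int wf\ge0$, we obtain from (C.5) that

$$
\mathcal G\le Cr-\Pi+\int w\,(\lambda_G-\lambda_F)(\nabla)v. \tag{C.6}
$$

If $d=0$, the last term is absent and we are done. Assume that $d\ge1$.

**Lemma C.1.** *If $M(\xi)$ is analytic near zero and vanishes there to order three, then $\|M(\nabla)w\|_1\le C$.*

*Proof.* Let $\vartheta_0$ be a fixed smooth cutoff, equal to one near zero, on whose support $\operatorname{Re}\lambda_G(-\mathrm i\xi)\le-|\xi|^2/4$. After the substitution $\xi=\zeta/\sqrt{1+t}$, the functions

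$$
(1+t)^{3/2}\vartheta_0(\xi)M(\mathrm i\xi)e^{t\lambda_G(-\mathrm i\xi)},\qquad t\ge0,
$$

form a bounded set in the Schwartz space. On functions with sufficiently small Fourier support, $M(\nabla)e^{t\lambda_G(-\nabla)}$ therefore has $L^1(dy)$ operator norm at most $C(1+t)^{-3/2}$. In the same way, $e^{t\lambda_G(-\nabla)}$ is bounded uniformly in $t$.

Since $\|w(s,\cdot)\|_1\to0$ as $s\to-\infty$, (C.5) gives

$$
w(s,\cdot)=-\int_0^\infty e^{t\lambda_G(-\nabla)}b(s-t,\cdot)\,dt.
$$

Apply $M(\nabla)$ and integrate in $s$ and $y$. ∎

The terms of degree at least four in $\lambda_G-\lambda_F$ can be written as $\sum_k\xi_kM_k(\xi)$, where each $M_k$ vanishes to order three. Their contribution to (C.6) is $\sum_k\int(M_k(-\nabla)w)\,\partial_kv$, which is bounded by Lemma C.1. In a state of type 3 there are no other terms, and $r=r_*$ gives $\mathcal G\le C$.

In a state of type 2, one integration by parts in the cubic term gives

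$$
\mathcal G\le Cr-\Pi+C\sum_{k=1}^d\int|\nabla w|\,|\nabla\partial_kv|. \tag{C.7}
$$

### C.3 Energy and entropy

Fix $k$, and put $u=\partial_kv$. Both $u$ and $\nabla u$ are bounded.

**Lemma C.2.** $\int w|\nabla u|^2\le C(1+\Pi/r)$.

*Proof.* Let $B:=\lambda_F(\nabla)(u^2)-2u\lambda_F(\nabla)u$. By (C.5),

$$
(\partial_s+\lambda_F(\nabla))(u^2)=B-2u\,\partial_kf.
$$

The integral of the left side against $w$ is $\int u^2\,[b+(\lambda_F-\lambda_G)(-\nabla)w]$, which is bounded by Lemma C.1. Since $|\nabla f|\le Cf/r$, it follows that $\int wB\le C+C\Pi/r$.

The bilinear symbol of $B$ is

$$
\lambda_F(\xi+\xi')-\lambda_F(\xi)-\lambda_F(\xi')=\xi\cdot\xi'+\sum_{j,l}\xi_j\xi'_lM_{jl}(\xi,\xi'),
$$

where the $M_{jl}$ are analytic and vanish at zero. This representation holds because the left side vanishes when either $\xi$ or $\xi'$ is zero. Thus

$$
B-|\nabla u|^2=\sum_{j,l}\iint K_{jl}(y',y'')\,\partial_ju(s,y-y')\,\partial_lu(s,y-y'')\,dy'dy'',
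$$

where each $K_{jl}$ satisfies (C.3) on $\mathbb R^{2d}$ with bound $C/r$. Bound the product of the two derivatives by the sum of their squares, and translate $w$ using the first inequality in (C.4). This gives

$$
\int w\,\bigl|B-|\nabla u|^2\bigr|\le\frac Cr\int w|\nabla u|^2.
$$

The right side is finite, and its coefficient is at most $1/2$ if $r_*$ is large. ∎

**Lemma C.3.** *If $r\le r_*+n$, then $\int|\nabla w|\,|\nabla u|\le C+C\sqrt{\log n}\,\bigl(\int w|\nabla u|^2\bigr)^{1/2}$.*

*Proof.* The measure $g$ has mass at most $\rho n$ and support in a ball of radius $Cn$. Hence $w(z)\le n^C(1+|z|)^{-p}$ and $\int\sqrt w\le n^C$. Choose $\epsilon=n^{-C'}$, with $C'$ a constant, so that $\sqrt\epsilon\int\sqrt w\le1$. The region $\{w<\epsilon\}$ then contributes at most $C\int_{\{w<\epsilon\}}w\le C$.

By (C.5) and Lemma C.1, the function $b':=(\partial_s-\frac12\Delta)w$ has $\|b'\|_1\le C$. Multiply it by $\log(1+w/\epsilon)$ and integrate. The term with $\partial_s$ is a total derivative, so

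$$
\frac12\int\frac{|\nabla w|^2}{w+\epsilon}=\int b'\log(1+w/\epsilon)\le C\log n.
$$

Apply the Cauchy–Schwarz inequality on $\{w\ge\epsilon\}$. ∎

Combining (C.7) with the two lemmas and maximizing over $\Pi\ge0$ gives

$$
\mathcal G\le Cr-\Pi+C\sqrt{(1+\Pi/r)\log n}\le C\Bigl(r+\sqrt{\log n}+\frac{\log n}r\Bigr).
$$

The choice $r=r_*+\sqrt{\log n}$ completes the proof of Theorem 1(a). ∎

## D Proof of Theorem 1(b)

### D.1 Test functions

**Lemma D.1.** *Let a policy for $G$ stop at $T\le Cn$, where $n\ge1$, and report its record. Let $h$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $\mathcal A_Fh\le C/n$. For every reproducing policy $(N,Y)$, the excess $D:=\mathbb EN-\rho\mathbb ET$ is nonnegative and*

$$
\mathbb Eh(X^G_T)-h(0)\le C\Lambda(1+D).
$$

*Proof.* Let $\ell_j$ be the log-likelihood ratio of the target for $i$ against $j$. By (F1), the vector $\ell(Y)$ has the law of $S^G(T)$, and

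$$
\mathbb E_ie^{\ell_j(Y)-S^F_{ij}(N)}=\mathbb E_je^{\ell_j(Y)}=1.
$$

For a bottleneck $j$, Wald's identity gives $\mathbb E[S^F_{ij}(N)-\ell_j(Y)]=I_{ij}(F)D$. Jensen's inequality then gives $D\ge0$. Since $x^+\le e^x$, we also have $\mathbb E|S^F_{ij}(N)-\ell_j(Y)|\le2+I_{ij}(F)D$. Hence

$$
\mathbb Eh(X^G_T)\le\mathbb Eh(X^F_N)+C\Lambda(1+D).
$$

Finally, (A.1) gives $\mathbb Eh(X^F_N)-h(0)\le C\,\mathbb EN/n\le C(1+D)$. ∎

In the rest of this appendix, we choose a direction $\xi$ in which the relevant forms differ and replace $y$ by the scalar $\xi\cdot y$. The forms $V_E$ and $\Gamma_E$ become numbers.

### D.2 States of type 1

Let $\varsigma$ be the sign of $V_F-V_G$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,2]$ and zero on $[3,\infty)$. Set

$$
h(s,y)=\sqrt n\,\chi(s/n)\bigl[e^{2V_F}+\varsigma e^{V_Fs/(2n)}\cos(y/\sqrt n)\bigr].
$$

Derivatives of weight $l$ are $O(n^{(1-l)/2})$. Thus $h$ is $C$-Lipschitz, and $\mathcal A_Eh=(\partial_s+\frac12V_E\partial_y^2)h+O(1/n)$. The bracket is annihilated by $\partial_s+\frac12V_F\partial_y^2$ and is nonnegative for $s\le3n$. Hence $\mathcal A_Fh\le C/n$. On the box $|s|\le n$, $|y|\le\sqrt n$, we have $\mathcal A_Gh\ge c/\sqrt n$ for large $n$.

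Let $T$ be the minimum of $\lfloor n\rfloor$ and the exit time of $X^G$ from this box. Bounded increments and Kolmogorov's inequality give $\mathbb ET\ge cn$. By (A.1), $\mathbb Eh(X^G_T)-h(0)\ge c\sqrt n$. Lemma D.1 completes the proof for type 1.

### D.3 A Cantor set of stopping dates

For type 2, we first work with a standard Brownian motion $B$, with filtration $(\mathcal F_t)$ and semigroup $(P_\theta)$. We will choose a small constant $\eta\in(0,1/2)$, and then a large multiple $L\ge18$ of 3. For an integer $m$, put

$$
r_k=L^{24m+k},\qquad w_k=\eta r_k^2,\qquad n=r_m^2.
$$

A *$k$-cell* is an interval $[jr_k,(j+1)r_k)$ with $j\in\mathbb Z$. Let $O_k$ be the union of the half-open middle thirds of the $k$-cells.

**The stopping rule.** A *node of level $k$*, for $0\le k\le m$, is a binary word $v=(\epsilon_m,\dots,\epsilon_{k+1})$. Its children are $v0$ and $v1$, and nodes of level zero are *leaves*. Define

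$$
t_v=n+\sum_{j>k}\epsilon_jw_j,\qquad e_v=t_v+\sum_{j=1}^kw_j,\qquad D_v=\bigcap_{j>k:\ \epsilon_j=0}O_j.
$$

Let $\tau$ be the first leaf time $t_\epsilon$ at which $B_{t_\epsilon}\in D_\epsilon$. The last leaf has $D_\epsilon=\mathbb R$, so $n\le\tau\le2n$. The following properties hold for a node $v$ of level $k$.

* **(G1)** The set $D_v$ is a union of $k$-cells. The last leaf below $v$ has time $e_v$ and set $D_v$. Hence $B_{e_v}\in D_v$ implies $\tau\le e_v$.
* **(G2)** The *window* $[t_v,e_v]$ has length at most $2w_k$. Distinct windows of level $k$ are at least $w_{k+1}/2$ apart.
* **(G3)** The scales of the nodes in the subtree of $v$ sum to $\sum_{j\le k}2^{k-j}r_j\le2r_k$.

**The test function.** Fix a smooth $\psi\ge0$, supported in $[1/10,9/10]$, with $|\psi'|\le1$ and $\psi'''=2c_0>0$ on $[1/3,2/3]$. The *bump* of the $k$-cell with left endpoint $y_0$ is $r_k\psi((y-y_0)/r_k)$. Let $\Lambda=C_1\sqrt m$, where the constant $C_1$ is chosen last.

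Process the nodes of positive level in decreasing order of $e_v$, breaking ties in decreasing order of level. On reaching a node $v$ of level $k$, define

$$
U_v(t,\cdot)=\sum_{v'\text{ processed before }v}P_{e_{v'}-t}\,\psi'_{v'}\qquad(t\le e_v).
$$

Call a $k$-cell contained in $D_v$ *retained at $v$* if $|U_v(e_v,\cdot)|\le\Lambda$ throughout the cell. Let $\psi_v$ be the sum of the bumps of these cells. For all real $t$, set

$$
h^0(t,\cdot)=\sum_{v:\,e_v\ge t}P_{e_v-t}\psi_v,\qquad\Phi^0(t,\cdot)=\sum_{v:\,e_v\ge t}(e_v-t)\,P_{e_v-t}\psi_v'''.
$$

Since $P_\theta$ contracts the supremum norm, induction over the processing order gives

$$
|\partial_yh^0|\le\Lambda+1. \tag{D.1}
$$

Differentiating either $\psi_v$ or the Gaussian kernel gives, for a node of level $k$,

$$
|\partial_y^lP_\theta\psi_v|\le C_l\,r_k(r_k^2+\theta)^{-l/2}, \tag{D.2}
$$

where $C_l$ depends only on $l$ and $\psi$. In particular, (G3) implies that $\Phi^0(0,0)$ and $\partial_yh^0(0,0)$ are bounded.

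**Lemma D.2.** *The constants $\eta$, $L$, and $C_1$ can be chosen so that $\mathbb E\Phi^0(\tau,B_\tau)\ge cm$ for all large $m$.*

*Proof.* For a leaf $\epsilon$, let $v_k$ denote its ancestor of level $k$. In Steps 1 and 2, the constants $C$ do not depend on $\eta$ or $L$. In all steps, the constants $c$ and $C$ do not depend on $C_1$.

**Step 1: Each zero digit contributes a constant.** The nodes with $e_v\ge t_\epsilon$ are the ancestors $v_k$ and the nodes in the subtrees of $v_k1$ with $\epsilon_k=0$. The subtree of $v_k1$ begins at least $w_k/2$ after $t_\epsilon$. By (D.2) and (G3), its contribution to $\Phi^0(t_\epsilon,y)$ is at most $Cr_{k-1}/\sqrt{w_k}=C/(L\sqrt\eta)$ in absolute value.

For the ancestor $v_k$, the lag is $\theta=e_{v_k}-t_\epsilon=\sum_{j\le k}(1-\epsilon_j)w_j$. If $\epsilon_k=1$, then $\theta\le2w_{k-1}$, and the contribution is at most $C/L^2$ in absolute value. If $\epsilon_k=0$, then $w_k\le\theta\le2w_k$, and the contribution is at most $C$ in absolute value.

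In the latter case, suppose that $y\in D_\epsilon$ and that the $k$-cell of $y$ is retained at $v_k$. Then $y\in O_k$, so $\psi'''_{v_k}(y)=2c_0r_k^{-2}$. Moreover,

$$
|P_\theta\psi'''_{v_k}-\psi'''_{v_k}|\le C\sqrt\theta\,r_k^{-3}\le C\sqrt\eta\,r_k^{-2}.
$$

Fix $\eta$ so that the right side is at most $c_0r_k^{-2}$. The contribution of $v_k$ is then at least $c_0\eta$.

Require that $\eta L^2>2$. We have shown that $|\Phi^0(t_\epsilon,\cdot)|\le Cm$. We have also shown that

$$
\Phi^0(t_\epsilon,y)\ge c_0\eta\,\#\{k:\epsilon_k=0\}-\frac{Cm}{L\sqrt\eta} \tag{D.3}
$$

whenever $y\in D_\epsilon$ and, for every $k$, the $k$-cell of $y$ is retained at $v_k$.

**Step 2: A positive fraction of the digits are zero.** Fix a leaf $\epsilon$. Put $y=B_{t_\epsilon}$ and $\tilde B_\sigma=B_{t_\epsilon-\sigma}-y$ for $0\le\sigma\le t_\epsilon-n$. For each $k$ with $\epsilon_k=1$, let

$$
\sigma_k=t_\epsilon-e_{v_k0}\in[w_k/2,w_k].
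$$

Let $O_k(y)$ be the middle third of the $k$-cell of $y$. If $\tau=t_\epsilon$, then $y\in D_{v_k}$, so $O_k(y)\subseteq D_{v_k0}$. By (G1), it follows that

$$
y+\tilde B_{\sigma_k}\notin O_k(y)\quad\text{for every $k$ with }\epsilon_k=1. \tag{D.4}
$$

This condition is $r_m$-periodic in $y$. The variable $B_n$ has variance $r_m^2$ and is independent of $\tilde B$. Conditional on $\tilde B$, the density of $y$ modulo $r_m$ is therefore at most $C/r_m$. Up to a factor $C$, it suffices to bound the probability of (D.4) for deterministic $y$.

Take the indices $k$ with $\epsilon_k=1$ in increasing order, and put $R_k=1+\tilde B_{\sigma_k}^2/r_{k+1}^2$. Let $k'$ be the index preceding $k$, with $\sigma_{k'}=0$ and $R_{k'}=1$ if there is none. Then $x:=\tilde B_{\sigma_{k'}}^2/r_k^2\le R_{k'}-1$, and $\sigma_k-\sigma_{k'}\in[w_k/4,w_k]$.

If $x\le1$, the conditional probability that $y+\tilde B_{\sigma_k}\in O_k(y)$ is at least some $c_1\in(0,1/2]$ that depends only on $\eta$. Conditional on $\tilde B$ up to $\sigma_{k'}$, the expectation of $R_k\mathbf 1\{y+\tilde B_{\sigma_k}\notin O_k(y)\}$ is thus at most

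$$
1-c_1\mathbf 1\{x\le1\}+\frac{1+x}{L^2}\le(1-c_1+L^{-2})R_{k'}.
$$

Require that $L^{-2}\le c_1/2$. Iterating and using $R_k\ge1$ gives

$$
\mathbb P(\tau=t_\epsilon)\le C(1-c_1/2)^{\#\{k:\,\epsilon_k=1\}}.
$$

Choose $c_2\in(0,1/2)$, depending only on $c_1$, so that $(1-c_1/2)^{m/2}\sum_{j\le c_2m}\binom mj\to0$. With probability $1-o(1)$, the stopping leaf then has at least $c_2m$ zeros.

Now fix $L$ so large that the error term in (D.3) is at most $c_0c_2\eta m/2$. From here on, constants may depend on $\eta$ and $L$.

**Step 3: The gradient has variance $O(m)$.** Let $M_t=\partial_yh^0(t\wedge\tau,B_{t\wedge\tau})$. Between the dates $e_v$, we have $\mathcal Lh^0=0$. If $e_v<\tau$, then $B_{e_v}\notin D_v$ by (G1), so $\psi_v'(B_{e_v})=0$ and $M$ does not jump. Thus $M$ is a bounded continuous martingale, with quadratic variation $\int_0^\tau(\partial_y^2h^0(t,B_t))^2dt$.

For a node $v$ of level $k$, let $\pi=\mathbb P(y+B_\theta\in D_v)$. Differentiating $\psi_v$ gives $|\partial_y^2P_\theta\psi_v(y)|\le C\pi/r_k$. Differentiating the Gaussian kernel and applying Hölder's inequality gives the bound $C\pi^{3/4}r_k/\theta$. Hence

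$$
|\partial_y^2P_\theta\psi_v(y)|\le\frac{C\pi^{3/4}r_k}{r_k^2+\theta}.
$$

Take $t<\tau$, $y=B_t$, and $\theta=e_v-t>0$. Group the nodes by the index $j\in\{1,\dots,m\}$ such that $r_j^2\le r_k^2+\theta<r_{j+1}^2$. In group $j$, (G1) gives

$$
\pi\le q_j(t):=\mathbb P(t<\tau\le t+r_{j+1}^2\mid\mathcal F_t).
$$

Every node in this group lies in the subtree of a node of level $j$ whose window meets $[t,t+r_{j+1}^2]$. By (G2), there are at most $C$ such windows. By (G3), the scales in the group sum to at most $Cr_j$. Therefore, for almost every $t<\tau$,

$$
|\partial_y^2h^0(t,B_t)|\le C\sum_{j=1}^m\frac{q_j(t)^{3/4}}{r_j}.
$$

Fubini's theorem gives $\mathbb E\int q_j\,dt\le r_{j+1}^2$. For $j\le l$, Hölder's inequality and $q_l\le1$ then give

$$
\mathbb E\int q_j^{3/4}q_l^{3/4}dt\le\mathbb E\int q_j^{3/4}q_l^{1/4}dt\le r_{j+1}^{3/2}\,r_{l+1}^{1/2}.
$$

The expected quadratic variation is thus at most $C\sum_{j\le l}(r_j/r_l)^{1/2}\le Cm$. Since $|M_0|\le C$, Doob's inequality yields

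$$
\mathbb P\Bigl(\sup_t|M_t|>\Lambda/2\Bigr)\le C/C_1^2. \tag{D.5}
$$

**Step 4: The relevant cells are usually retained.** Suppose that $\tau=t_\epsilon$ and that the $k$-cell of $B_\tau$ is not retained at $v=v_k$. Then $|U_v(e_v,\cdot)|>\Lambda$ somewhere in that cell.

The nodes processed before $v$ are the ancestors $v_j$ with $j>k$ and the nodes in the subtrees of $v_j1$ with $j>k$ and $\epsilon_j=0$. By (D.2), (G2), and (G3),

$$
|\partial_yU_v(e_v,\cdot)|\le C\sum_{j>k}\Bigl(\frac1{r_j}+\frac{r_{j-1}}{w_j}\Bigr)\le\frac C{r_k}.
$$

Put $t'=t_v-r_k^2\ge0$. Since $e_v-t'\le2r_k^2$, this bound implies $|U_v(t',\cdot)-U_v(e_v,\cdot)|\le C$.

By (G2) and $\eta L^2>2$, no node has its end time in $[t',t_v)$. Hence $\partial_yh^0(t',\cdot)-U_v(t',\cdot)$ is the contribution of the subtree of $v$. It is bounded by (D.2) and (G3). Combining these estimates,

$$
|M_{t'}|\ge\Lambda-C-C|B_{t_\epsilon}-B_{t'}|/r_k.
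$$

If $\sup_t|M_t|\le\Lambda/2$ and $m$ is large, it follows that $|B_{t_\epsilon}-B_{t'}|\ge c\Lambda r_k$. For fixed $(\epsilon,k)$, this increment is Gaussian with variance at most $2r_k^2$. The probability that the inequality holds for some pair $(\epsilon,k)$ is at most $m2^{m+1}e^{-cC_1^2m}$. This tends to zero if $C_1$ is large.

By (D.5) and Step 2, outside an event of probability at most $C/C_1^2+o(1)$, all relevant cells are retained and the stopping leaf has at least $c_2m$ zeros. There, (D.3) gives $\Phi^0(\tau,B_\tau)\ge c_0c_2\eta m/2$. On the exceptional event, $\Phi^0(\tau,B_\tau)\ge-Cm$. Taking $C_1$ large proves the lemma. ∎

### D.4 States of type 2

In a direction where $\Gamma_F\ne\Gamma_G$, the common variance is positive. Rescale $y$, and change its sign if necessary, so that $V_F=V_G=1$ and $\Gamma_F>\Gamma_G$. The scales of Section D.3 satisfy $r_0=n^{0.48}$ and $2^m\le n^{0.005}$.

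**The policy.** At each date $\lfloor t_\epsilon/\rho\rfloor$, stop if the imbalance $y^G$ lies in $D_\epsilon$, and report the record. For large $m$, these dates are distinct, and $n/\rho-1\le T\le2n/\rho$.

**The test functions.** Put $b=n^{0.9}$. Let $\zeta$ be a smooth probability density supported in $[1,2]$, and put $\zeta_b(t)=\zeta(t/b)/b$. Let $h$ and $\Phi$ be the convolutions in time of $h^0$ and $\Phi^0$ with $\zeta_b$. Then

$$
\mathcal Lh=-f,\qquad\mathcal L\Phi=-\partial_y^3h,\qquad f(s,y):=\sum_v\zeta_b(s-e_v)\psi_v(y)\ge0.
$$

There are fewer than $2^m$ nodes of positive level, and $\sqrt b\le r_0$. By (D.2), derivatives of $h$ of weight $l$ are $O(n^{0.505-0.45l})$. Derivatives of $\partial_yh$ and of $\Phi$ of weight $l$ are $O(n^{0.005-0.45l})$.

For $E\in\{F,G\}$, define

$$
h_E=h-\beta_E\,\partial_yh+\tfrac16\Gamma_E\,\Phi.
$$

The two corrections cancel the terms of weight three in (A.2). Therefore

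$$
\mathcal A_Eh_E=-f+O(1/n)\quad\text{uniformly on }\mathbb R^2. \tag{D.6}
$$

By (D.1) and the derivative bounds, $h_F$ is $C\sqrt m$-Lipschitz.

**The walk avoids the support of $f$.** By Hoeffding's inequality, the following bounds hold up to date $2n/\rho$, outside an event of probability $O(n^{-2})$:

$$
|s^G_t-\rho t|\le n^{0.6},\qquad|y^G_t-y^G_{t'}|\le n^{0.47}\ \text{ for }|t-t'|\le3b/\rho. \tag{D.7}
$$

Suppose that they hold and that $f(X^G_t)>0$ at some $t\le2n/\rho$. Then, for some node $v$, we have $s^G_t\in[e_v+b,e_v+2b]$ and $y^G_t\in\operatorname{supp}\psi_v$. The date $\lfloor e_v/\rho\rfloor$ precedes $t$ by at most $3b/\rho$. The support of $\psi_v$ is at distance at least $r_1/10$ from the complement of $D_v$. Hence the imbalance was in $D_v$ at that earlier date, and the policy has already stopped.

Since $f\le C$, it follows that $\mathbb E\sum_{t<T}f(X^G_t)=o(1)$. By (A.1) and (D.6),

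$$
\mathbb Eh_G(X^G_T)-h_G(0)=O(1). \tag{D.8}
$$

**Comparison with Brownian motion.** By Skorokhod embedding, we may write $y^G_t=B_{\sigma_t}$, where $\sigma_t$ is a sum of $t$ i.i.d. variables with mean $\rho$ and finite variance. The progress increments can be added on an extended probability space. For each leaf,

$$
\mathbb E\bigl|y^G_{\lfloor t_\epsilon/\rho\rfloor}-B_{t_\epsilon}\bigr|^2=\mathbb E\bigl|\sigma_{\lfloor t_\epsilon/\rho\rfloor}-t_\epsilon\bigr|\le C\sqrt n.
$$

This difference exceeds $n^{0.4}$ with probability $O(n^{-0.3})$. The boundary of $D_\epsilon$ lies in $r_0\mathbb Z$, and $B_{t_\epsilon}$ is within $n^{0.4}$ of that lattice with probability $O(n^{-0.08})$.

Take a union bound over the leaves, and include (D.7). Outside an event of probability $O(n^{-0.075})$, the walk and the Brownian motion stop at the same leaf, with $|s^G_T-\tau|\le Cn^{0.6}$ and $|y^G_T-B_\tau|\le n^{0.4}$.

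By (D.2), $\Phi^0$ is bounded by $Cn^{0.005}$. Its Lipschitz constants in $y$ and in time are at most $Cn^{0.005}/r_0$ and $Cn^{0.005}/r_0^2$. Thus $\Phi(X^G_T)=\Phi^0(\tau,B_\tau)+o(1)$ outside the exceptional event, and that event contributes $o(1)$ in expectation. Similarly, $\Phi(0)=\Phi^0(0,0)+o(1)=O(1)$. Lemma D.2 now gives $\mathbb E\Phi(X^G_T)-\Phi(0)\ge cm$.

**Conclusion.** By (D.1), $h_F-h_G=\frac16(\Gamma_F-\Gamma_G)\Phi+O(\sqrt m)$. Together with (D.8), this gives

$$
\mathbb Eh_F(X^G_T)-h_F(0)\ge cm
$$

for large $m$. By (D.6), Lemma D.1 applies to $h_F$ and yields $cm\le C\sqrt m\,(1+D)$. Every reproducing policy therefore has excess $D\ge c\sqrt m$.

For a prescribed large horizon, take the largest $m$ for which $2L^{50m}/\rho$ does not exceed it. Then $\mathbb ET$ is comparable to the horizon, and $m$ is comparable to its logarithm. This proves Theorem 1(b). ∎

## E Proofs of Proposition 1 and Corollary 1

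*Proof of Proposition 1.* Fix a state with $V_F=V_G$ and an admissible $h$. By Proposition 2, it suffices to show that $\mathbb Eh(X^G_n)\le h(0)+C$. Use the coordinates of Appendix A, and subtract a linear function of $y$ from $s$ so that $s^G_1$ and $y^G_1$ are uncorrelated.

By (F3), $X^G_n$ is at bounded $W_1$ distance from $(U,\sqrt{\rho n}\,\xi)$. Here $U$ is normal with mean $\rho n$ and variance $O(n)$, and $\xi$ is an independent standard normal vector. Both $\mathbb EU^-$ and $\mathbb E|\sqrt{U^+}-\sqrt{\rho n}|$ are bounded. It therefore suffices to prove that

$$
\mathbb Eh(u,\sqrt u\,\xi)\le h(0)+C\quad\text{for every }u\ge0. \tag{E.1}
$$

Let $N$ be the first date at which $s^F\ge u$, and let $b$ exceed the largest step size of $X^F$ by one. For $\theta=u+b-s>0$, put

$$
\phi(s,y)=\mathbb Eh(u,y+\sqrt\theta\,\xi),\qquad\tilde\phi=\phi+\tfrac\theta6\,\Gamma_F(\nabla)\phi.
$$

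Then $\mathcal L\phi=0$, and derivatives of $\phi$ of weight $l\ge1$ are $O(\theta^{(1-l)/2})$. Hence $|\tilde\phi-\phi|\le C$, and (A.2) gives $\mathcal A_F\tilde\phi=O(\theta^{-3/2})$ for $s<u$.

A walk with positive drift makes a uniformly bounded expected number of visits to each unit interval. Thus (A.1) gives $\mathbb E\phi(X^F_N)=\phi(0)+O(1)$. Finally, $\phi(0)=\mathbb Eh(u,\sqrt u\,\xi)+O(1)$, $\phi(X^F_N)=h(X^F_N)+O(1)$, and $\mathbb Eh(X^F_N)\le h(0)$. This proves (E.1). ∎

*Proof of Corollary 1.* Blanks can be skipped or simulated by private randomization. By Wald's identity, $G^{1-\varepsilon}$ with budget $n$ therefore generates the same experiments as $G$ with budget $(1-\varepsilon)n$. Let $i$ have the smallest type among the states with $\rho_i=1$, and write $\omega=\omega_i$.

In every state $k$, we have $\rho_kt+A\omega_k(t)\le t+C\omega(t)$ for all $t\ge0$. The function $\omega$ is increasing and concave. Under any prior, Theorem 1(a) thus reproduces each of these experiments within the budget $(1-\varepsilon)n+C\omega(n)$. This is at most $n$ once $\varepsilon n\ge C\omega(n)$, which gives the three upper bounds.

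For types 1 and 2, take the prior concentrated on $i$ and the policy of Theorem 1(b) with horizon $n'$. Put $n=\mathbb E_iT/(1-\varepsilon)$. For $\varepsilon\le1/2$, we have $an'\le n\le2n'$. Every reproduction costs at least $n-2\varepsilon n'+a\omega(n')$. Hence $\bar n(F,G^{1-\varepsilon})\ge an'$ whenever $n'$ is large and $2\varepsilon n'<a\omega(n')$. This gives the two lower bounds. ∎
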